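# A Quantitative Characterization of All Indexable Classes Learnable with Correction Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tîrnăucă and Kobayashi characterized learning with correction queries by triples of definite finite tell-tales. They assumed that corrections are computable and did not count queries. We remove the assumption and make the characterization quantitative. An indexable class is learnable if and only if it has a recursive system of pairwise incompatible triples. A learner asking $q$ queries yields triples of width at most $2q+1$. Conversely, a language whose triple has width at most $k$ and strings shorter than $n$ is identified with $O(k^2\log(kn))$ queries, without knowledge of $k$ or $n$. This bound is optimal up to a constant factor for $n\ge k^3$. We also show that learnability is $\Sigma^0_4$-complete, so no condition of the earlier logical form can characterize it.

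**Keywords:** correction query, query learning, tell-tale, query complexity.

## 1 Introduction

Since Gold [1] gave language learning a mathematical definition, a recurring question has been which finite pieces of a language allow it to be identified. Angluin [2] answered it for learning in the limit from positive data, using finite tell-tales. Mukouchi [3] did the same for finite identification. Lange and Zilles [4] showed that finite identification from an informant has the same power as the membership queries of Angluin [5], so Mukouchi's theorem describes that model too.

A *correction query* (CQ), introduced by Becerra-Bonache, Dediu and Tîrnăucă [6], asks for the least suffix that turns a given string into a member of the target language. Tîrnăucă and Kobayashi [7] proved that a class with uniformly computable corrections is learnable with CQs exactly when triples of definite finite tell-tales are uniformly computable for it. The hypothesis is a real restriction, since the prefixes of a recursive language need not form a recursive set.

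Their journal paper [8] continues the study of necessary conditions, sufficient conditions and relations to other models. Further work treats efficient algorithms for particular classes [9], other kinds of corrections [10], and the related prefix queries [11]. To our knowledge, no tell-tale characterization has been given for all indexable classes, nor one that determines how many CQs are needed.

Some tools for counting queries are available from other settings. Combinatorial dimensions [12,13] determine the query complexity of a finite class up to a factor logarithmic in its cardinality. For Boolean queries, the argument of Blum and Impagliazzo [14] turns pairwise contradictory certificates of size $k$ into a decision tree of depth $k^2$, which is essentially optimal by Göös, Pitassi and Watson [15]. With corrections, however, two certificates may contradict each other without mentioning a common string. Moreover, exponentially many languages may have pairwise contradictory certificates of constant size. Applied directly, both approaches therefore lose a factor polynomial in the length of the strings.

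In this paper we characterize all indexable classes learnable with CQs, in a way that determines the number of queries up to a square and a factor only *logarithmic* in the length. The qualitative equivalence is the easier part, and the main work is the query bound. Its proof borrows three ideas: orienting the conflicts between certificates, as in Yannakakis [16]; branching over the members of an intersecting family, as in Erdős and Lovász [17]; and multiplicative weights, as in Littlestone and Warmuth [18].

Section 2 fixes notation, and Section 3 proves the characterization. Section 4 shows that the query bound is optimal. Section 5 compares the new condition with that of [7], and Section 6 lists open questions.

## 2 Preliminaries

Let $\Sigma$ be a finite ordered alphabet with least letter $a$, and let $\lambda$ be the empty string. We write $u\sqsubseteq w$ if $u$ is a prefix of $w$, and $Pref(L)$ for the set of prefixes of members of $L$. The order $\prec$ compares strings by length and breaks ties lexicographically. We use an extra symbol $\theta$, with $v\prec\theta$ for every string $v$ and $|\theta|=0$. The base of $\log$ is 2. For recursion theory we refer to [19].

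An *indexable class* $\mathcal C=(L_i)_{i\ge1}$ is a class of languages given with an enumeration for which "$w\in L_i$" is decidable in $w$ and $i$.

### 2.1 Query Learning

The *correction* $C_L(w)$ is the $\prec$-least string $v$ with $wv\in L$, or $\theta$ if there is none. A *learner* is a deterministic algorithm that asks for corrections and may halt with an index. It *learns $\mathcal C$ over* an indexable hypothesis space $\mathcal H=(H_j)_{j\ge1}$ if, on every target $L\in\mathcal C$, it halts with some $j$ such that $H_j=L$. As in [7], $CorQ$ consists of the classes learnable over their own indexing. A class has *property $(A)$* if $C_{L_i}(w)$ is computable from $i$ and $w$.

A *dialogue* is a sequence $\delta=((w_1,v_1),\dots,(w_q,v_q))$ of queries and answers. Its *size* is $\sum_j(1+|w_j|+|v_j|)$. A learner is *total* if it always produces a next query or a hypothesis, whatever answers it has received. The *cost* of a halting run of a total learner is the size of its dialogue. For any other learner, the cost is that size plus the number of computation steps.

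For $w\in\Sigma^*$ and $v\in\Sigma^*\cup\{\theta\}$, we call
$$B(w,v)=\{wv'\mid v'\in\Sigma^*,\ v'\prec v\}$$
a *block* with *root* $w$. For example, $B(w,a)=\{w\}$ and $B(w,\theta)=w\Sigma^*$. The following facts are immediate.

**(B1)** $C_L(w)=v$ if and only if $L\cap B(w,v)=\emptyset$ and either $v=\theta$ or $wv\in L$.

**(B2)** If $x\in B(w,v)$, $w\sqsubseteq y$ and $y\preceq x$, then $y\in B(w,v)$.

### 2.2 Triples of Tell-Tales

A *triple* $t=\langle T,F,U\rangle$ consists of three finite sets of strings. Put $T(t)=T$ and $N(t)=F\cup U\Sigma^*$. A language $L$ is *consistent* with $t$ if $T(t)\subseteq L$ and $L\cap N(t)=\emptyset$. If $L$ is the only member of $\mathcal C$ consistent with $t$, then $t$ is a *triple of definite finite tell-tales* of $L$.

**Theorem 1 (Tîrnăucă and Kobayashi, [7]).** *An indexable class $(L_i)_{i\ge1}$ with property $(A)$ is in $CorQ$ exactly when some algorithm computes from each $i$ a triple of definite finite tell-tales of $L_i$.*

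A triple $t$ is *satisfiable* if $T(t)\cap N(t)=\emptyset$. Two triples are *incompatible* if no subset of $\Sigma^*$ is consistent with both. By considering the language $T(t)\cup T(t')$ we obtain a third fact.

**(B3)** If $t$ and $t'$ are satisfiable and incompatible, then $T(t)$ meets $N(t')$ or $T(t')$ meets $N(t)$.

The *width* of $t$ is $|T|+|U|$ plus the least number of blocks whose union is $F$. It is computable and at most $|T|+|F|+|U|$. For $k\ge1$ and $n\ge2$, we say that $t$ is *$(k,n)$-bounded* if its width is at most $k$ and every string of $T\cup F\cup U$ is shorter than $n$.

For each triple we fix, effectively, a shortest list of blocks with union $F$. These blocks and the blocks $B(u,\theta)$ for $u\in U$ are *the blocks of $t$*. Their union is $N(t)$. Let $Z(t)$ consist of their roots and the members of $T$. Then $Z(t)\subseteq T\cup F\cup U$, and $|Z(t)|$ is at most the width of $t$.

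## 3 Characterization of the Class $CorQ$

We change the condition of Theorem 1 in two ways. First, indices are computed from triples, and a triple need not fit any language of the class. This makes property $(A)$ unnecessary. Second, the triples may be required to contradict each other, which gives control over the number of queries.

**Definition 1.** *A tell-tale system for $\mathcal C$ over $\mathcal H$ is a partial recursive function $g$ from triples to indices such that*

1. *every $L\in\mathcal C$ is consistent with some $t\in\operatorname{dom}g$, and*
2. *if $L\in\mathcal C$ is consistent with $t\in\operatorname{dom}g$, then $L=H_{g(t)}$.*

*The system is exclusive if $\operatorname{dom}g$ is a recursive set of satisfiable, pairwise incompatible triples.*

In an exclusive system, each $L\in\mathcal C$ is consistent with exactly one triple, denoted by $t_L$. It is a triple of definite finite tell-tales of $L$.

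**Theorem 2.** *For any indexable classes $\mathcal C$ and $\mathcal H$, the following are equivalent:*

- *(i) $\mathcal C$ is learnable with CQs over $\mathcal H$;*
- *(ii) $\mathcal C$ has a tell-tale system over $\mathcal H$;*
- *(iii) $\mathcal C$ has an exclusive tell-tale system over $\mathcal H$.*

*Moreover:*

- *(a) Every learner for $\mathcal C$ yields an exclusive system in which $t_L$ is $(2q+1,s+2)$-bounded whenever the run on $L\in\mathcal C$ has $q$ queries and cost $s$.*
- *(b) Every exclusive system yields one learner that asks $O(k^2\log(kn))$ queries on $L\in\mathcal C$ whenever $t_L$ is $(k,n)$-bounded. The learner is given neither $k$ nor $n$, and the implied constant is absolute.*

Taking $\mathcal H=\mathcal C$ characterizes $CorQ$, and Theorem 1 is a special case. Indeed, uniformly computable triples $t_i$ give the system $g(t)=\min\{i\mid t_i=t\}$. Conversely, under $(A)$ it is decidable whether $L_i$ is consistent with a triple, so a triple for $L_i$ can be found by searching $\operatorname{dom}g$.

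Part (b) fails without exclusiveness. Over $\Sigma=\{a,b\}$, the languages $\Sigma^{<n}\cup\{x\}$ with $|x|=n$ have the triples of definite finite tell-tales $\langle\{x\},\emptyset,\emptyset\rangle$, of width 1. Learning them takes $2^n-1$ queries in the worst case, since a query other than $x$ rules out at most one language.

Since (iii) trivially implies (ii), the theorem follows from Propositions 1 and 2 below.

**Proposition 1 (Sufficient condition).** *A class with a tell-tale system over $\mathcal H$ is learnable over $\mathcal H$. If the system is exclusive, the learner can be chosen as in (b).*

The proof needs two lemmas. The first performs binary search along all branches of $\Sigma^*$ at once.

Call a finite set $Q$ of strings *closed* if it contains $\lambda$ and the longest common prefix of any two of its members. For a closed $Q$ and $u\in Pref(Q)\setminus Q$, let $u^-$ be the longest prefix of $u$ in $Q$. Let $u^+$ be the longest common prefix of all extensions of $u$ in $Q$. Then $u^+\in Q$, and $u$ lies strictly between $u^-$ and $u^+$.

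We say that $u$ *sees* $x$ if $u\sqsubseteq x$ and no $p\in Q$ satisfies $u\sqsubseteq p\sqsubseteq x$. To *probe* $x$ means to add at most three strings to $Q$, as follows.

1. Let $y$ be the longest prefix of $x$ in $Pref(Q)$.
2. If $y\notin Q$, let $m$ be the prefix of $y^+$ of length $\lfloor(|y^-|+|y^+|)/2\rfloor$, and add $y$ and $m$ to $Q$.
3. Add $x$ to $Q$.

**Lemma 1.** *Start with $Q=\{\lambda\}$ and probe any sequence of strings shorter than $n$. Then $Q$ remains a closed set of strings shorter than $n$. For each string $u$, there are at most $\rho=\lceil\log n\rceil+1$ probes at whose beginning $u$ sees the probed string.*

*Proof.* Adding a prefix of a member to a closed set keeps it closed, so step 2 preserves closure. In step 3, the longest common prefix of $x$ and any $p\in Q$ equals that of $y$ and $p$, which is already in $Q$. The bound on lengths is clear.

Define the rank of $u$ to be $0$ if $u\in Q$, and $\rho$ if $u\notin Pref(Q)$. Otherwise let it be $\lceil\log(|u^+|-|u^-|)\rceil$, which lies between $1$ and $\rho-1$. As $Q$ grows, $u^-$ can only lengthen and $u^+$ can only shorten, so the rank never increases. It suffices to show that it drops whenever $u$ sees the probed string $x$.

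If $u\notin Pref(Q)$, the probe puts $u$ into $Pref(Q)$, and the rank drops. Otherwise $u\sqsubseteq y$, and no string from $u$ to $y$ belongs to $Q$. Hence $y\notin Q$, $y^-=u^-$ and $y^+=u^+$. Put $d=|u^+|-|u^-|\ge2$. After the probe, either $u\in Q$, or this difference is at most $\lceil d/2\rceil$ because $m$ has been added. Since $\lceil\log\lceil d/2\rceil\rceil=\lceil\log d\rceil-1$, the rank drops in both cases. □

The second lemma compares two finite families of triples, which may overlap or coincide.

**Lemma 2.** *Let $\mathcal A_1,\mathcal A_2$ be finite sets of satisfiable triples such that distinct members of $\mathcal A_1\cup\mathcal A_2$ are incompatible. Suppose that the members of $\mathcal A_1$ have width at most $k_1$, where $k_1\ge1$, and that those of $\mathcal A_2$ are $(k_2,n)$-bounded. Given these data and CQs to an arbitrary language $L$, Algorithm 1 either returns a member of $\mathcal A_2$ with which $L$ is consistent, or discards a family $\mathcal A_i$ containing no triple with which $L$ is consistent. It asks at most*
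$$1+96\,k_1k_2\ln(4k_1k_2n)$$
*queries, all shorter than $n$.*

*Proof.* The set $Q$ will consist of the strings queried so far. Call a triple $t$ *live* if, for every $p\in Q$ with answer $v=C_L(p)$,
$$T(t)\cap B(p,v)=\emptyset,\qquad\text{and}\qquad pv\notin N(t)\ \text{ if } v\ne\theta .$$
The set of live triples can only shrink as $Q$ grows.

*Claim 1. If $L$ is consistent with $t$, then $t$ is live. If $t$ is live and $Z(t)\subseteq Q$, then $L$ is consistent with $t$.*

The first assertion follows from (B1). For the second, let $x\in T(t)$. Then $x\notin B(x,C_L(x))$, so $C_L(x)=\lambda$ and $x\in L$. If $L$ met a block $B(u,v)$ of $t$, then $uC_L(u)$ would lie in that block by (B2). This is impossible, since $u\in Q$ and $t$ is live. The claim follows.

Let $Z'(t)$ be obtained from $Z(t)$ by truncating each string to at most $n-1$ letters. Thus $Z'(t)=Z(t)$ for $t\in\mathcal A_2$. For a set $S$ of strings, let $V(S)$ be the set of strings currently seen by some member of $S$.

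*Claim 2. Suppose that both families have live members and that no live $t\in\mathcal A_2$ has $Z(t)\subseteq Q$. Then one can compute $i\in\{1,2\}$ and a rational probability distribution $\nu$ on the strings shorter than $n$ such that*
$$\nu\bigl(V(Z'(t))\bigr)\ge\frac1{2k_{3-i}}\qquad\text{for every live }t\in\mathcal A_i. \tag{1}$$

Write $t\to t'$ if some member of $Z'(t)$ is seen by some member of $Z'(t')$. We first show that $t_1\to t_2$ or $t_2\to t_1$ for all live $t_1\in\mathcal A_1$ and $t_2\in\mathcal A_2$. If $t_1=t_2$, this holds because a string of $Z(t_2)\setminus Q$ sees itself.

If $t_1\ne t_2$, then by (B3) we can name the two triples $t$ and $t'$ so that some $x\in T(t)$ lies in a block $B(u,v)$ of $t'$. Assume that $u\sqsubseteq p\sqsubseteq x$ for some $p\in Q$. Since $t$ is live, $C_L(p)\neq\theta$ and $pC_L(p)\preceq x$. Then $pC_L(p)\in B(u,v)$ by (B2), although $t'$ is live. This contradiction shows that $u$ sees $x$. One of $u,x$ belongs to $Z(t_2)$, so $|u|<n$. Therefore $u\in Z'(t')$, and $u$ sees the truncation of $x$. Hence $t\to t'$.

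In particular, $Z'(t)\ne\emptyset$ for every live member $t$ of either family. Apply the minimax theorem to the matrix, indexed by the live members of the two families, whose $(t_1,t_2)$ entry is 1 if $t_1\to t_2$ and 0 otherwise.

- If the value is at least $1/2$, there is a distribution $\pi$ on the live members of $\mathcal A_1$ with $\pi\{t_1\mid t_1\to t_2\}\ge1/2$ for every live $t_2$. Take $i=2$.
- Otherwise there is a distribution $\pi$ on the live members of $\mathcal A_2$ with $\pi\{t_2\mid t_1\to t_2\}<1/2$ for every live $t_1$. Then $\pi\{t_2\mid t_2\to t_1\}>1/2$. Take $i=1$.

Linear programming finds a rational such $\pi$. To obtain $\nu$, draw a triple $t^*$ according to $\pi$, and then a uniform member of $Z'(t^*)$. As $|Z'(t^*)|\le k_{3-i}$, inequality (1) holds. This proves Claim 2.

For each family $\mathcal A_i$ the algorithm keeps a list $G_i$ of *guesses*. A guess $(S,\omega)$ consists of a set $S$ of at most $k_i$ strings and a positive weight $\omega$. Put $D=4k_1k_2n$. Given $\nu$, call $u$ *heavy* if $\nu(V(\{u\}))\ge1/(4k_1k_2)$. A string shorter than $n$ has at most $n$ prefixes, so $\sum_u\nu(V(\{u\}))\le n$. Hence there are at most $D$ heavy strings, and they can be listed.

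**Algorithm 1.** Comparing two families of triples

```
 1: Q := {λ}; ask for C_L(λ)
 2: let each of G_1, G_2 consist of the single guess (∅, 1)
 3: loop
 4:    if some A_i has no live member, discard A_i and halt
 5:    if some live t in A_2 has Z(t) ⊆ Q, return t and halt
 6:    compute i and ν as in Claim 2; h := k_(3-i)
 7:    while G_i has a guess (S, ω) with ν(V(S)) < 1/(4h) do
 8:       remove this guess from G_i
 9:       if |S| < k_i, insert (S ∪ {u}, ω/D) for each heavy u ∉ S
10:    end while
11:    choose x in the support of ν such that the guesses in G_i
          with x ∈ V(S) carry at least 1/(4h) of the weight of G_i
12:    halve the weights of these guesses
13:    probe x; ask for the corrections of the new members of Q
14: end loop
```

By Claim 1, any result of the algorithm is correct. The inner loop terminates, because it replaces a guess by finitely many guesses with larger sets and no set exceeds size $k_i$. It does not increase the total weight. When it ends, every guess in $G_i$ has $\nu(V(S))\ge1/(4h)$, so the string in line 11 exists by averaging.

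*Claim 3. For every live $t\in\mathcal A_i$, the list $G_i$ contains a guess $(S,\omega)$ with $S\subseteq Z'(t)$.*

This is true initially. If such a guess is removed in line 8, then (1) gives
$$\nu\bigl(V(Z'(t)\setminus S)\bigr)>\frac1{2h}-\frac1{4h}=\frac1{4h}.$$
Since $|Z'(t)|\le k_i$ and $hk_i=k_1k_2$, some $u\in Z'(t)\setminus S$ is heavy, and $|S|<k_i$. Line 9 therefore inserts a guess with set $S\cup\{u\}\subseteq Z'(t)$, proving the claim.

It remains to count the rounds of the outer loop. Consider the end of the $r$-th round in which line 6 selects a given $i$. Each of these rounds multiplies the weight of $G_i$ by at most $1-1/(8h)$, so that weight is now at most $e^{-r/(8h)}$.

On the other hand, $G_i$ is nonempty by Claim 3, as $\mathcal A_i$ had a live member until the last probe. A guess $(S,\omega)$ in $G_i$ arises from $(\emptyset,1)$ through $|S|$ divisions by $D$ and some halvings. The halvings occur in distinct rounds, in each of which a member of $S$ sees the probed string. By Lemma 1 there are at most $|S|\rho$ of them. Thus $\omega\ge(D2^\rho)^{-k_i}$. Comparing the two estimates and using $2^\rho\le4n$, we get
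$$r\le8hk_i\ln(D2^\rho)\le16\,k_1k_2\ln(4k_1k_2n).$$
There are two values of $i$, at most three queries per round, and one initial query. This gives the stated bound. □

*Proof of Proposition 1.* Given any tell-tale system $g$, enumerate its domain and test each triple by querying all its strings. Output $g(t)$ for the first $t$ with which the target is consistent. By Definition 1, this learner halts and is correct.

Now let $g$ be exclusive. The learner works in phases $p=0,1,2,\dots$. In phase $p$, let $J$ be the largest $j\le p$ with $j\le4^{p-j}$. For $0\le j\le J$, put $n_j=2^{4^{p-j}}$, and let $\mathcal D_j$ be the set of $(2^j,n_j)$-bounded triples in $\operatorname{dom}g$. These finite sets can be computed because $\operatorname{dom}g$ is recursive.

**Algorithm 2.** Learning from an exclusive system

```
1: for p := 0, 1, 2, ... do
2:    α := 0; β := J
3:    while α ≤ β do
4:       run Algorithm 1 with A_1 = D_α, A_2 = D_β,
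            k_1 = 2^α, k_2 = 2^β and n = n_β
5:       if it returns t, output g(t) and halt
6:       if it discards A_1 then α := α + 1 else β := β - 1
7:    end while
8: end for
```

Any output is correct. If $t_L\in\mathcal D_j$ in some phase, then $\mathcal D_j$ is never discarded. The inequalities $\alpha\le j\le\beta$ then persist, and the learner halts in that phase.

In line 4 we have
$$\log(4k_1k_2n_\beta)\le2+2\beta+4^{p-\beta}\le5\cdot4^{p-\beta}.$$
By Lemma 2, this call uses $O(2^{\alpha+\beta}4^{p-\beta})=O(4^p\,2^{-(\beta-\alpha)})$ queries. The difference $\beta-\alpha$ decreases with each call, so phase $p$ uses $O(4^p)$ queries. The same bound holds for phases $0,\dots,p$ together.

Finally, let $t_L$ be $(k,n)$-bounded. Put $j=\lceil\log k\rceil$, and take the least $p\ge j$ with $4^{p-j}\ge\log(kn)$. Then $j\le\log(kn)\le4^{p-j}$ and $n\le n_j$, so $t_L\in\mathcal D_j$ in phase $p$. Since $4^p\le16k^2\log(kn)$, part (b) follows. □

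**Proposition 2 (Necessary condition).** *If $M$ learns $\mathcal C$ over $\mathcal H$, then $\mathcal C$ has an exclusive system over $\mathcal H$ satisfying (a).*

*Proof.* Following [7, Algorithm 2], associate with a dialogue $\delta$ of $q$ queries the triple
$$t(\delta)=\Bigl\langle\{w_jv_j\mid v_j\ne\theta\},\ \bigcup_{v_j\ne\theta}B(w_j,v_j),\ \{w_j\mid v_j=\theta\}\Bigr\rangle .$$
Its width is at most $2q$. By (B1), a language is consistent with $t(\delta)$ exactly when it gives the answers in $\delta$.

Call $\delta$ *complete* if $M$, supplied with its answers, asks exactly its queries and then halts with a hypothesis. The answers need not come from a member of $\mathcal C$. Let $s(\delta)$ be the cost of this run. From $s$ we can compute the finite set of complete dialogues of cost $s$. To do so, test all dialogues of size at most $s$, stopping each simulation after $s$ steps if $M$ is not total.

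We make the domain recursive by the usual padding device. For a complete $\delta$, form $t^+(\delta)$ and $t^-(\delta)$ by adding $a^{s(\delta)}$ to the first and to the second component of $t(\delta)$, respectively. Both triples are $(2q+1,s(\delta)+2)$-bounded. Let $\operatorname{dom}g$ consist of the satisfiable triples of these two forms. The longest string of $t^\pm(\delta)$ has length $s(\delta)$, so this set is recursive.

Since $M$ is deterministic, a language is consistent with $t(\delta)$ for at most one complete $\delta$. It is then consistent with exactly one of $t^+(\delta)$ and $t^-(\delta)$. Hence the members of $\operatorname{dom}g$ are pairwise incompatible, and each comes from a unique $\delta$. Let $g$ map it to the hypothesis output after $\delta$. Both conditions of Definition 1 hold because $M$ learns $\mathcal C$. □

The same arguments characterize learning with few short queries exactly. Suppose that each $L\in\mathcal C$ is assigned a size $\|L\|\ge2$, and that $|C_L(w)|$ is bounded by a polynomial in $\|L\|+|w|$. This holds, for example, for regular languages measured by automaton size.

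**Corollary 1.** *Such a class has a total learner asking polynomially many queries of polynomial length if and only if it has an exclusive system in which the width and string lengths of $t_L$ are polynomial in $\|L\|$. The equivalence remains true when both the number of queries and the width are required to be polylogarithmic in $\|L\|$.*

*Proof.* Necessity follows from (a), since the dialogues have polynomial size. For sufficiency, run Algorithm 1 for $m=1,2,\dots$, with both families equal to the set of $(\kappa_m,2^m)$-bounded triples of the system. Output $g(t)$ when a triple $t$ is returned. Take $\kappa_m=2^m$ in the first case, and $\kappa_m=m^c$ for a sufficiently large constant $c$ in the second. The learner stops at some $m=O(\log\|L\|)$, and Lemma 2 gives the bounds.

Each call asks at least one query, and Lemma 2 applies to every language. Thus the next move is defined after every dialogue $\delta$ of this learner with $t(\delta)$ satisfiable. On the other dialogues, which are recognizable, let it output 1. The learner is then total. □

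## 4 Optimality of the Query Bound

We now show that the square and the logarithm in Theorem 2(b) are needed simultaneously, even for classes with property $(A)$.

**Theorem 3.** *For all $k\ge6$ and $n\ge k^3$, there is a finite class of finite languages over $\{a,b\}$ that has an exclusive system of $(k,n)$-bounded triples, and on which every learner asks at least $k^2(\log n)/288$ queries in the worst case.*

The construction places a binary search problem in each cell of a grid. The grid and the adversary's treatment of its columns are adapted from [15].

Put $c=\lfloor k/6\rfloor$ and $r=\lfloor\log n\rfloor-1$. A *cell* is a pair $(i,j)\in\{1,\dots,c\}^2$, lying in column $i$. Give the cells distinct addresses $w_{ij}$ of length $2c$. A *configuration* $\gamma$ consists of

- a threshold $p_{ij}\in\{0,\dots,2^r-1\}$ for every cell,
- one *marked* cell in every column, and
- one *special* column.

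There are $2^{c^2r}c^{c+1}\le2^{c^2(r+1)}$ configurations, so we can give them distinct codes in $\{a,b\}^{c^2(r+1)}$. Each code has length at least 2. The *label* $z_{ij}$ of an unmarked cell is $\lambda$. A marked cell has the code of $\gamma$ as its label if it lies in the special column, and the label $a$ otherwise. Define
$$L_\gamma=\Sigma^{<2c}\cup\bigcup_{i,j}\Bigl(\{w_{ij}a^q\mid0\le q<p_{ij}\}\cup\{w_{ij}a^{p_{ij}}b\,z_{ij}\}\Bigr),$$
and let $\mathcal C_{k,n}$ be the class of these languages.

**Lemma 3.** *The languages $L_\gamma$ are distinct, and $\mathcal C_{k,n}$ has an exclusive system of $(k,n)$-bounded triples.*

*Proof.* Say that $\gamma$ *records* the $2c-1$ cells that are marked or lie in its special column. Build $t_\gamma=\langle T,F,U\rangle$ as follows. For each recorded cell with address $w$, threshold $p$ and label $z$, put $wa^pbz$ into $T$, the block $B(wa^pb,z)$ into $F$, and $wa^{p+1}$ into $U$.

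Then $L_\gamma$ is consistent with $t_\gamma$, whose width is at most $3(2c-1)\le k$. Since $c\le n^{1/3}/6$ and $\log n\le3n^{1/3}$, its strings have length at most
$$2c+2^r+c^2(r+1)\le n/3+n/2+n/12<n.$$

Suppose that two configurations record the same cell, with thresholds $p,p'$ and different labels $z,z'$. If $p<p'$, then $wa^{p'}bz'\in wa^{p+1}\Sigma^*$. If $p=p'$ and $z\prec z'$, then $wa^pbz\in B(wa^pb,z')$. The other cases are symmetric, so the two triples are incompatible.

Such a cell exists whenever $\gamma\ne\gamma'$. If the special columns coincide, take the cell labelled in $\gamma$ by the code of $\gamma$. Otherwise take the cell that $\gamma'$ marks in the special column of $\gamma$. Its label is $a$ in $\gamma'$, and is $\lambda$ or a code in $\gamma$.

The triples $t_\gamma$ are therefore pairwise incompatible, and the languages are distinct. Mapping $t_\gamma$ to an index of $L_\gamma$ gives the system. □

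**Lemma 4.** *Every learner for $\mathcal C_{k,n}$ asks at least $c^2r$ queries on some target.*

*Proof.* For every target, a query shorter than $2c$ has answer $\lambda$, and any other query not beginning with an address has answer $\theta$. The remaining queries have the form $w_{ij}a^qy$, where $y$ does not begin with $a$. If $p_{ij}<q$, the answer is $\theta$. If $p_{ij}>q$, it is $\lambda$ for $y=\lambda$ and $\theta$ otherwise. If $p_{ij}=q$, it is determined by $y$ and $z_{ij}$.

An adversary keeps an interval $I$ of possible thresholds for each cell, initially of size $2^r$. The cell is *open* while $|I|\ge2$. On a query $w_{ij}a^qy$ to an open cell, the adversary keeps the larger of $\{p\in I\mid p<q\}$ and $\{p\in I\mid p>q\}$, and answers accordingly. The new interval has size at least $\lfloor|I|/2\rfloor$, so closing a cell takes at least $r$ queries.

When a cell closes, its threshold is fixed. It receives label $a$ if it is the last cell of its column to close, and label $\lambda$ otherwise. Later queries to it are answered from these data.

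After fewer than $c^2r$ queries, some cell is still open. Declare its column special. Mark an open cell in each column that has one, and the last cell to close in every other column. Every choice of thresholds from the current intervals now gives a configuration agreeing with all the answers. There are at least two such choices, so the learner cannot yet halt correctly on all targets. □

Since $c\ge k/12$ and $r\ge(\log n)/2$, Theorem 3 follows. In its range $\log(kn)\le\frac43\log n$, so the lower bound matches Theorem 2(b).

## 5 Relations to Uniformly Computable Tell-Tales

Let $UT$ be the collection of indexable classes for which triples of definite finite tell-tales are uniformly computable. By Theorem 1, it agrees with $CorQ$ on classes with property $(A)$. We now compare the two collections in general. Throughout, $\Sigma=\{a,b\}$, the sequence $M_0,M_1,\dots$ is an effective list of all learners, and $\langle\cdot,\cdot\rangle$ is a recursive bijection from $\mathbb N^2$ onto the positive integers.

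### 5.1 A Collection Included in $CorQ$

The inclusion $UT\subseteq CorQ$ is [7, Proposition 1]. We show that the two collections lie on different levels of the arithmetical hierarchy. Classifications of this kind for Gold-style criteria are due to Beros [20].

**Theorem 4.** *The set of programs that decide membership for an indexing of a class in $CorQ$, with learning taken over that indexing, is $\Sigma^0_4$-complete.*

*Proof.* Being a total decision procedure is a $\Pi^0_2$ property. Learnability says that there is a $d$ such that, for every $i$, some complete dialogue $\delta$ of $M_d$ with output $j$ satisfies two conditions: $L_i$ is consistent with $t(\delta)$, and $L_j=L_i$. Both conditions are $\Pi^0_1$, so the set is $\Sigma^0_4$.

For hardness, let $W$ be a $\Sigma^0_4$ set. Write $x\notin W\iff\forall d\,P(x,d)$, with $P$ in $\Sigma^0_3$. Replacing $P(x,d)$ by $\forall d'\le d\,P(x,d')$, we may assume that for $x\in W$ it holds for only finitely many $d$. Write
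$$P(x,d)\iff\exists c\,\forall y\,\exists z\,R(x,d,c,y,z),$$
with $R$ recursive.

Fix $x$. Call a pair $(d,(y_0,\dots,y_{c-1}))$ *good* if $\forall y\,\exists z\,R(x,d,c,y,z)$ holds and, for each $c'<c$, the number $y_{c'}$ is the least $y$ with $\forall z\,\neg R(x,d,c',y,z)$. Goodness is a $\Pi^0_2$ property. There is exactly one good pair with first component $d$ if $P(x,d)$ holds, and none otherwise.

Number the pairs effectively by $e\in\mathbb N$, and express goodness of $e$ as $\forall y\,\exists z\,R'(x,e,y,z)$, with $R'$ recursive. Let $E_e$ contain $0$ and every $s\ge1$ at which
$$\max\{l\le s\mid\forall y<l\ \exists z\le s\ R'(x,e,y,z)\}$$
increases. These sets are decidable uniformly in $x$ and $e$, and $E_e$ is infinite exactly when $e$ is good. Put $X_e=\{a^eba^s\mid s\in E_e\}$.

Let $d$ be the first component of pair $e$, and simulate $M_d$ as follows. Answer a query outside $Pref(a^eba^*)$ by $\theta$. For any other query $w$, search for the least $s\in E_e$ with $w\sqsubseteq a^eba^s$, and return the remaining suffix. A search may fail to terminate, but every answer delivered is correct for $X_e$. We count steps so that the running time is at least every $s$ found.

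If the simulation halts after $r$ steps and $E_e$ has a member $\ge r$, let $m_e$ be the least such member, and put
$$Y_e=\{a^eba^s\mid s\in E_e,\ s\le m_e\}.$$
Otherwise $m_e$ is undefined. The relation "$m=m_e$" is decidable, since it suffices to run the simulation for $m$ steps. Define $L_{\langle e,m\rangle}=Y_e$ if $m=m_e$, and $L_{\langle e,m\rangle}=X_e$ otherwise. This is an indexable class $\mathcal C_x$ containing every $X_e$, and a program for it is computable from $x$.

Suppose that $x\notin W$. For any $d$, choose a good $e$ with first component $d$. Since $E_e$ is infinite, all searches terminate, and the simulation is the run of $M_d$ on $X_e$. If that run halts, then $Y_e$ is defined, differs from $X_e$, and gives the same answers. Thus no $M_d$ learns $\mathcal C_x$.

Suppose that $x\in W$, so that only finitely many $e$ are good. A learner first obtains $e$ from $C_L(\lambda)=a^eb$. At most two languages of the class give this answer, so the good values of $e$ can be handled by a finite table of indices and separating strings.

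For every other $e$ the target is finite. The learner queries $a^eba,a^eba^2,\dots$ until it receives $\theta$, and so finds the largest $m$ with $a^eba^m\in L$. It outputs $\langle e,m\rangle$. If $L=Y_e$, then $m=m_e$ and the output is correct. If $L=X_e$, then $m=\max E_e$, and $L_{\langle e,m\rangle}=X_e$ whether or not $m=m_e$. Hence $\mathcal C_x\in CorQ$. □

**Corollary 2.** *No condition of the form "there is a recursive function $f$ such that $\Phi(i,f(i))$ holds for every $i$" characterizes $CorQ$, if $\Phi$ is $\Pi^0_2$ in its arguments and a program for the class. In particular, $UT\subsetneq CorQ$.*

*Proof.* Every such condition is $\Sigma^0_3$, whereas a $\Sigma^0_4$-complete set is not. The definition of $UT$ has this form: consistency with a triple and equality of languages are $\Pi^0_1$, so being a triple of definite finite tell-tales of $L_i$ is $\Pi^0_2$. □

We claim no priority for the strict inclusion alone, which may already follow from the separations in [8]; we did not have the text of that paper at hand.

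### 5.2 A Collection Which Includes $CorQ$

When the hypothesis space may be chosen freely, Theorem 2 can be restated entirely in the terms of [7].

**Theorem 5.** *An indexable class is learnable with CQs over some hypothesis space if and only if it is a subclass of a class in $UT$.*

*Proof.* A learner for a class in $UT$ also learns each of its subclasses over the same hypothesis space.

Conversely, let $g$ be an exclusive system for $\mathcal C$ over $\mathcal H$. Enumerate its domain effectively as $t_1,t_2,\dots$, allowing repetitions, and put
$$H'_j=\bigl(H_{g(t_j)}\cup T(t_j)\bigr)\setminus N(t_j).$$
This is an indexable class, and $H'_j$ is consistent with $t_j$ because $t_j$ is satisfiable. If $H'_l$ is also consistent with $t_j$, exclusiveness gives $t_l=t_j$, and hence $H'_l=H'_j$. Thus $(H'_j)_{j\ge1}$ is in $UT$. Finally, if $L\in\mathcal C$ and $t_L=t_j$, then $H'_j=L$. □

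The collection in Theorem 5 is strictly larger than $CorQ$. Let $L_{\langle e,m\rangle}$ consist of $a^eb$, together with $a^eba^{r+1}$ if $M_e$, on target $\{a^eb\}$, halts after exactly $r$ steps with output $\langle e,m\rangle$. This indexable class contains every $\{a^eb\}$, and $M_e$ fails on that target, so the class is not in $CorQ$. It is a subclass of the class of all finite languages, which belongs to $UT$ under its canonical indexing: for $L\subseteq\Sigma^{\le l}$, take the triple $\langle L,\Sigma^{\le l}\setminus L,\Sigma^{l+1}\rangle$.

## 6 Concluding Remarks

Exclusive tell-tale systems characterize learning with correction queries for every indexable class and every indexable hypothesis space. They also measure its difficulty: $q$ queries give width at most $2q+1$, and $(k,n)$-bounded triples give $O(k^2\log(kn))$ queries.

Several questions remain. Our lower bound assumes $n\ge k^3$ and at least two letters. What is the right bound for shorter strings, or over one letter? Our learner is economical in queries, but its running time is not controlled. For which systems can it be made to run in polynomial time? Finally, is there a similar quantitative characterization when a bounded number of equivalence queries is also allowed?
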